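# The Exactness Radius of SE-Sync: Explicit and Near-Optimal Noise Thresholds for Synchronization over the Special Euclidean Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose-graph SLAM and related estimation problems ask for $n$ poses in $\mathrm{SE}(d)$ given noisy relative measurements. Rosen, Carlone, Bandeira and Leonard proved that the semidefinite relaxation underlying SE-Sync is exact when its data matrix lies within some unspecified spectral distance $\beta$ of its noiseless value. We prove that on every pose graph one may take $\beta=1/(200BK\sqrt{dn})$. Here $B$ is the largest column norm of the pseudoinverse of the graph Laplacian, and $K\ge1$ is an explicit constant describing the coupling of rotations to translations. When the translational part of the noiseless matrix is at most of the order of the algebraic connectivity, this threshold is optimal within a factor $O(\sqrt{d\log n})$ on every weighted graph. On square grids, cubic grids and regular loops, with translations included, it is optimal within a constant factor. On those graphs it exceeds by a factor of order $\sqrt n$ the general bound previously known for the problem without translations. We also show that the factor $K$ cannot be removed, and we give a companion threshold in terms of the individual measurement errors.

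## 1 Introduction

### 1.1 Motivation

Recovering poses from noisy relative transforms is a basic task in robot mapping, structure from motion and sensor localization. The maximum-likelihood estimate solves a nonconvex program, yet the SE-Sync algorithm [1] usually finds it through a semidefinite relaxation.

The guarantee behind this approach is Proposition 2 of [1]. For each noiseless data matrix $Q$ there is a $\beta(Q)>0$ such that, if the observed matrix satisfies $\|\tilde Q-Q\|_2<\beta(Q)$, then the relaxation has a unique solution and this solution encodes the maximum-likelihood estimate. The proof uses continuity and supplies no value for $\beta$. A footnote in [1] names a closed-form bound as desirable. We ask how large $\beta$ actually is.

### 1.2 Related work

Exactness guarantees for synchronization fall into two groups.

The first concerns rotations alone, chiefly on complete graphs with random noise. Bandeira, Boumal and Singer [2] developed the certificate argument that [1] adapts. Zhong and Boumal [3] reached nearly optimal Gaussian noise levels for phases, and Ling [4, 5] treated the orthogonal groups.

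The second concerns arbitrary graphs and arbitrary noise. For rotation averaging, Eriksson et al. [6] certify any stationary point whose residuals are at most of order $\lambda/d_{\max}$, where $\lambda$ is the algebraic connectivity and $d_{\max}$ the maximum degree. Cifuentes et al. [7] place the result of [1] in a general stability theory for quadratic programs, and Tian et al. [8] transfer it to a sparse relaxation. The closest result to ours is due to McRae and Boumal [9, Corollary 2]. For orthogonal synchronization, without translations, they prove exactness when

$$\|\tilde Q-Q\|_2<\frac{\lambda}{2\sqrt{5dn}}.\tag{1}$$

Recently, Ding et al. [10] gave explicit a priori conditions for planar pose graphs in the complex formulation. Their analysis starts from a Euclidean error estimate of order $\sqrt n\,\|\tilde Q-Q\|_2$ divided by the spectral gap of $Q$.

Bounding the error at one vertex by the error summed over all vertices costs a factor $\sqrt n$. We avoid this step by using an idea from the theory of harmonic maps: for a harmonic map into a small ball, the squared distance to the center is subharmonic [11]. Our graph estimates use the spectral profile [12], a quantity related to the biharmonic distance [15], and level-set arguments like those used for electrical flows [13, 14].

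### 1.3 Contribution

Our results are the following.

- We give an explicit $\beta$ for every pose graph, together with an error bound for each individual rotation (Theorem 1). Without translations it is never smaller than (1) in order of magnitude, and it can be larger by a factor of order $\sqrt n$.
- We prove an upper bound on $\beta$ for every pose graph (Theorem 2). We also determine the best bound that can be expressed through $n$ and the extreme nonzero eigenvalues of $Q$ (Proposition 3). In particular, (1) is false for $\mathrm{SE}(d)$.
- We give a threshold for the measurement errors themselves (Theorem 4), and show that its logarithmic factor is necessary (Proposition 5).
- We determine $\beta$ up to constants for grids and regular loops (Propositions 6 and 7).

All statements are deterministic. We have not optimized the numerical constants, and the constant in (1) is better than ours.

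## 2 Problem formulation

### 2.1 Notation and mathematical preliminaries

Throughout, $d\ge2$ and $n\ge3$.

**Linear algebra:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $M\succeq0$, set $\|Y\|_M^2=\langle Y,MY\rangle$. A *field* is a matrix $Y\in\mathbb R^{dn\times d}$ with $d\times d$ blocks $Y_i$. Likewise a vector $v\in\mathbb R^{dn}$ has blocks $v_i\in\mathbb R^d$. Either is *centered* if its blocks sum to zero. We put $\|Y\|_{(4)}=(\sum_i\|Y_i\|^4)^{1/4}$.

The field whose blocks all equal $I$ is denoted $J$, and $\mathcal A$ is the space of centered fields with skew-symmetric blocks. An $n\times n$ matrix $L$ is identified with $L\otimes I_d$ where necessary. The rotation through $\vartheta$ in the first two coordinates is $R(\vartheta)$.

**Graph theory:** Let $L$ be the Laplacian of a connected graph with weights $\kappa_e$, and let $\lambda$ be its least positive eigenvalue. Define

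$$B=\max_i\|L^\dagger e_i\|.$$

For $1\le k\le q=\lfloor\log_2n\rfloor$, let $\omega_k$ be the minimum of $\|x\|_L^2/\|x\|^2$ over nonzero $x\in\mathbb R^n$ with at most $\min\{2^k,n/2\}$ nonzero entries. Set $\ell=\sum_{k=1}^q\omega_k^{-1/2}$. Then

$$\frac1{\lambda\sqrt n}\le B\le\frac1\lambda,\qquad \frac1{\sqrt\lambda}\le\ell\le\sqrt{\frac2\lambda}\,\log_2n.\tag{2}$$

The bounds on $B$ follow from $nB^2\ge\|L^\dagger\|^2$ and $\|L^\dagger\|_2=1/\lambda$. A vector supported on at most $n/2$ vertices keeps at least half its squared norm when centered, so $\omega_k\ge\lambda/2$. Testing with the positive or negative part of a Fiedler vector gives $\omega_q\le\lambda$.

### 2.2 The synchronization problem and its relaxation

Let $(t_i,R_i)\in\mathrm{SE}(d)$ be the true poses. Each directed edge $e=(i,j)$ carries a measurement $(\tilde t_e,\tilde R_e)\in\mathrm{SE}(d)$ and precisions $\kappa_e,\tau_e\ge0$. The edges with $\kappa_e>0$ form a connected graph. Taking all $\tau_e=0$ gives rotation averaging.

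We express the measurements in the world frame:

$$E_{ij}=E_{ji}^{\mathsf T}=R_i\tilde R_eR_j^{\mathsf T},\qquad \tilde a_e=R_i\tilde t_e.$$

Their noiseless values are $I$ and $a_e=t_j-t_i$. Define positive semidefinite matrices $\tilde L$ and $\tilde N$ by

$$\|v\|_{\tilde L}^2=\sum_{e=(i,j)}\kappa_e\|v_i-E_{ij}v_j\|^2,\qquad
\|v\|_{\tilde N}^2=\min_{p\in\mathbb R^n}\sum_{e=(i,j)}\tau_e\,(p_j-p_i-\tilde a_e^{\mathsf T}v_i)^2.\tag{3}$$

Then $\tilde Q=\tilde L+\tilde N$ is the data matrix of [1] conjugated by $\mathrm{Diag}(R_1,\dots,R_n)$. Conjugation by a block-diagonal matrix of rotations affects neither spectral norms nor exactness. The noiseless matrix is $Q=L+N$, and $LJ=NJ=0$.

An estimate $\hat R$ is represented by the field $X_i=R_i\hat R_i^{\mathsf T}$, so that $\|X_i-I\|=\|\hat R_i-R_i\|$.

**Problem 1 (Maximum-likelihood estimation).** Minimize $\langle X,\tilde QX\rangle$ over $X\in\mathrm{SO}(d)^n$.

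**Problem 2 (Semidefinite relaxation).** Minimize $\operatorname{tr}(\tilde QZ)$ over $Z\succeq0$ with all diagonal blocks equal to $I$.

We call a symmetric matrix $\tilde Q$ *exact* if Problem 2 has a unique solution and this solution is $XX^{\mathsf T}$ for some $X\in\mathrm{SO}(d)^n$. Such an $X$ solves Problem 1. The *exactness radius* is

$$\beta^*(Q)=\inf\{\|\tilde Q-Q\|_2:\ \tilde Q\text{ is symmetric and not exact}\}.$$

The proof of Proposition 2 in [1] shows that $\beta^*(Q)>0$.

## 3 Bounding the exactness radius

### 3.1 Guaranteeing exactness

The translations enter our bound through the quantities

$$\mu=\min_{A\in\mathcal A,\ \|A\|=1}\|A\|_Q^2,\qquad
\nu=\max_{\|W\|=1}\ \min_{\Psi\in\mathcal A}\Big(\|W-\Psi\|_N^2+\|\Psi\|_L^2+\mu\|\Psi\|^2\Big),\tag{4}$$

where $W$ ranges over all fields. We set

$$K=\sqrt{1+\nu/\mu}.$$

The number $\mu$ is the stiffness of the noiseless problem against infinitesimal rotations of the poses. The number $\nu$ is the largest cost of a unit distortion after such rotations have absorbed as much of it as they can. Both are extreme eigenvalues of explicit quadratic forms. We have $\mu\ge\lambda$, and the choice $\Psi=0$ gives $\nu\le\|N\|_2$. In particular, $K=1$ when $N=0$.

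**Theorem 1 (An explicit exactness radius).** *Let $\tilde Q$ be any symmetric matrix such that*

$$\eta:=BK\sqrt{dn}\,\|\tilde Q-Q\|_2\le\frac1{200}.$$

*Then $\tilde Q$ is exact, and Problem 1 has a minimizer with $\max_i\|X_i-I\|\le36\eta$. The same conclusion holds if $B$ and $K$ are computed from any other splitting $Q=L+N$ in which $L$ is a connected graph Laplacian and $N\succeq0$.*

For $N=0$, this threshold is a constant times (1) times $1/(\lambda B)$. By (2), the last factor lies between $1$ and $\sqrt n$.

Let $\lambda_Q$ be the least positive eigenvalue of $Q$. Choosing $L=\lambda_Q(I-\mathbf 1\mathbf 1^{\mathsf T}/n)$ gives $B\le1/\lambda_Q$ and $K^2\le\|Q\|_2/\lambda_Q$. Hence Theorem 1 contains the cruder bound

$$\beta^*(Q)\ge\frac{\lambda_Q^{3/2}}{200\sqrt{dn\,\|Q\|_2}}.\tag{5}$$

### 3.2 Establishing optimality

Let $\alpha\ge0$ be the least number with $N\preceq\alpha L$. Thus $\alpha\le\|N\|_2/\lambda$.

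**Theorem 2 (An upper bound for the exactness radius).** *For every pose graph,*

$$\beta^*(Q)\le\min\left\{\lambda_Q,\ \frac{20(1+\alpha)\sqrt{\log_2n}}{B\sqrt n}\right\}.$$

*If $N=0$, a nonexact matrix within the second distance arises from measurements on a pose graph whose noiseless matrix is $Q$.*

Theorems 1 and 2 determine $\beta^*$ within a factor $O(\sqrt{d\log n})$ whenever $\|N\|_2=O(\lambda)$. For $N=0$, the last assertion shows that restricting attention to matrices built from measurements does not allow an essentially larger function $\beta(Q)$.

The factor $K$ is also necessary.

**Proposition 3 (The effect of translations).** *For every $n\ge3$ and every prescribed ratio $\|Q\|_2/\lambda_Q\ge18$, there is a pose graph with $\lambda=\lambda_Q$, and measurements on it, such that $\tilde Q$ is not exact and*

$$\|\tilde Q-Q\|_2\le\frac{17\,\lambda_Q^{3/2}}{\sqrt{n\|Q\|_2}}\le\frac{17}{BK\sqrt n}.$$

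For fixed $d$, the bound (5) is therefore optimal in terms of $n$, $\lambda_Q$ and $\|Q\|_2$. No bound of the form $c\lambda/\sqrt n$ holds for all pose graphs.

### 3.3 Measuring the noise edge by edge

The same method gives a threshold for the measurement errors. Put

$$\varepsilon^2=\max_i\sum_{e\ni i}\Big(\kappa_e\|E_e-I\|^2+\tau_e\|\tilde a_e-a_e\|^2\Big),\qquad
\sigma=\max\{\|N\|_2,\|\tilde N\|_2\},$$

where $E_e=E_{ij}$ for $e=(i,j)$.

**Theorem 4 (Exactness under bounded measurement errors).** *If $\eta:=\varepsilon(\ell+B\sqrt{n\sigma})\le1/100$, then $\tilde Q$ is exact, and Problem 1 has a minimizer with $\max_i\|X_i-I\|\le18\eta$.*

Consider rotation averaging with unit weights. Here $\sigma=0$, and $\varepsilon$ is the Frobenius norm of a block row of $\tilde Q-Q$. By (2), measurements in $\mathrm{SO}(d)$ therefore give an exact relaxation whenever

$$\|\tilde Q-Q\|_2\le\frac{\sqrt\lambda}{100\sqrt{2d}\,\log_2n}.\tag{6}$$

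On bounded-degree expanders this is of order $1/\log n$, whereas (1) is of order $n^{-1/2}$. There is no conflict with Theorem 2, whose example uses translational errors.

**Proposition 5 (Necessity of the logarithm).** *For infinitely many $m$ and every $2\le k\le m$, there is a nonexact rotation-averaging instance on an unweighted bounded-degree graph with $n\asymp km$ and $\lambda\gtrsim k^{-2}$, in which both $\varepsilon$ and $\|\tilde Q-Q\|_2$ are $O(1/(k\log n))$.*

Theorems 1 and 4 are proved in Appendix A, and the other results of this section in Appendix B.

## 4 Examples

### 4.1 Grids

Place the poses at the points of $\{0,\dots,s-1\}^d$, with all edges $x\to x+e_b$ and constant precisions $\kappa,\tau>0$. For $d=3$ this is the lattice underlying the cube experiments of [1].

**Proposition 6 (Grids).** *Fix $d\in\{2,3\}$, $\kappa$ and $\tau$. As $s\to\infty$,*

$$\beta^*(Q)\asymp s^{-2}=n^{-2/d}.$$

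*The upper bound is realized by measurements with exact rotations and translational errors $O(s^{-2})$.*

For comparison, (1) is of order $s^{-2}n^{-1/2}$ on this graph, and it applies only after the translations are deleted.

### 4.2 Loops

**Proposition 7 (Loops).** *Let the pose graph be a directed regular $n$-gon with unit sides and constant precisions. Then $K\le3$ and $\beta^*(Q)\asymp\kappa/n^2$, with constants depending only on $d$.*

This estimate is uniform in $\tau$. That would be lost if $K$ were defined using $\|N\|_2$ in place of $\nu$. Both propositions are proved in Appendix C.

## 5 Conclusion

We have replaced the existential threshold in the SE-Sync exactness theorem by an explicit one. It is optimal up to constants for grids and regular loops, and in the worst case for given size and conditioning. For a general pose graph, our upper and lower bounds may still differ by a factor of order $K(1+\alpha)\sqrt{d\log n}$, and we do not close this gap. Our thresholds describe the worst noise of a given size, so they do not limit what can hold with high probability for independent noise.

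## A Proof of Theorems 1 and 4

The argument has four steps.

1. We recall the optimality certificate and fix the gauge.
2. We establish two inequalities for graph Laplacians.
3. We consider a critical point whose blocks lie within $1/2$ of $I$. Under conditions involving only sums over the vertices, we show that its blocks lie much closer to $I$ and that its certificate is positive semidefinite.
4. We verify these conditions for minimizers, and remove the proximity assumption by increasing the noise continuously from zero.

### A.1 Gauge symmetry and optimality certificates

A point $X\in\mathrm{SO}(d)^n$ is critical for Problem 1 precisely when every $\Lambda_i=(\tilde QX)_iX_i^{\mathsf T}$ is symmetric. Its *certificate* is $C=\tilde Q-\mathrm{Diag}(\Lambda_i)$, and $CX=0$. The next lemma is standard [1, 2].

**Lemma 8 (Certificates).** *Let $X$ be critical. Then $XX^{\mathsf T}$ solves Problem 2 if and only if $C\succeq0$. If $C$ is positive definite on centered vectors, then $\tilde Q$ is exact with solution $XX^{\mathsf T}$.*

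*Proof.* Every feasible $Z$ satisfies $\operatorname{tr}(\tilde QZ)-\langle X,\tilde QX\rangle=\operatorname{tr}(CZ)$. Thus $C\succeq0$ implies optimality.

Conversely, $Z=I$ is strictly feasible. Optimality of $XX^{\mathsf T}$ therefore gives a symmetric block-diagonal $\Lambda'$ with $\tilde Q-\Lambda'\succeq0$ and $(\tilde Q-\Lambda')X=0$. The last equation forces $\Lambda'_i=\Lambda_i$.

Finally, the centered vectors have codimension $d$. If $C$ is positive definite on them, then $C\succeq0$ and $\ker C=\operatorname{range}X$. Any solution has the form $XWX^{\mathsf T}$, and the constraints give $W=I$. ∎

Call $X$ *aligned* if it is nearest to $J$ in its orbit $\{XG:G\in\mathrm{SO}(d)\}$. Then $\sum_iX_i$ is symmetric. We write

$$X-J=A+S,\qquad r_i=\|X_i-I\|,\qquad r=\max_ir_i,$$

where the blocks of $A$ are skew-symmetric and those of $S$ are symmetric. Orthogonality gives

$$S_i=-\tfrac12(X_i-I)(X_i-I)^{\mathsf T},\qquad\|S_i\|\le r_i^2/2.\tag{7}$$

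If $X$ is aligned, then $A\in\mathcal A$. If in addition $r\le1/2$, then $\sum_iX_i\succ0$, so $X$ is the only aligned point of its orbit.

### A.2 Two inequalities for graph Laplacians

**Lemma 9 (A weighted Poincaré inequality).** *For nonnegative $w\in\mathbb R^n$ and any centered vector or field $Y$,*

$$\sum_iw_i\|Y_i\|^2\le B\|w\|\,\|Y\|_L^2,\qquad\|Y\|_{(4)}^2\le B\|Y\|_L^2.$$

*Proof.* Let $x\perp\mathbf 1$ maximize $\sum_iw_ix_i^2/\|x\|_L^2$, with maximum $c$. Then $cx=L^\dagger\mathrm{Diag}(w)x$. Evaluating at a coordinate where $|x_i|$ is largest gives $c\le B\|w\|$. Summing over the entries of the blocks proves the first inequality. For the second, take $w_i=\|Y_i\|^2$. ∎

Suppose $X$ is aligned and $r\le1/2$. The mean block of $X-J$ equals that of $S$, and $\|S_i\|\le r_i/4$. Centering $X-J$ therefore retains at least three quarters of each of the norms $\|\cdot\|$ and $\|\cdot\|_{(4)}$. Consequently

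$$\|X-J\|\le\frac{4\|X\|_L}{3\sqrt\lambda},\qquad
\|X-J\|_{(4)}\le\tfrac43\sqrt B\,\|X\|_L,\qquad
\|S\|\le\tfrac89B\|X\|_L^2.\tag{8}$$

**Lemma 10 (Level sets of potentials).** *Let $y\in\mathbb R^n$. Suppose that the positive entries of $Ly$ sum to at most $1$, and that $g=y_+$ has at most $n/2$ nonzero entries. Let $\varepsilon_e\ge0$ satisfy $\sum_{e\ni i}\kappa_e\varepsilon_e^2\le\varepsilon^2$ for all $i$. Then*

$$\sum_ig_i\le2\ell^2,\qquad
\sum_{e=(i,j)}\kappa_e\varepsilon_e|g_i-g_j|\le\sqrt2\,\varepsilon\ell,\qquad
\|g\|^2\le24\sum_{k=1}^q\frac1{2^k\omega_k^2}.$$

*Proof.* Let $g_{(j)}$ be the $j$th largest entry of $g$, and set

$$c_k=g_{(2^{k-1})}-g_{(2^k)},\qquad g^k=\min\{(g-g_{(2^k)})_+,\,c_k\}.$$

Since $2^q>n/2$, we have $g=\sum_{k=1}^qg^k$. The vector $g^k$ has at most $\min\{2^k,n/2\}$ nonzero entries, and at least $2^{k-1}$ of its entries equal $c_k$. It is a nondecreasing $1$-Lipschitz function of $y$. Hence

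$$\omega_k2^{k-1}c_k^2\le\|g^k\|_L^2\le\langle g^k,Ly\rangle\le c_k,$$

and so $c_k\le2/(2^k\omega_k)$.

It follows that $\sum_ig_i\le\sum_k2/\omega_k\le2\ell^2$. Cauchy–Schwarz over the edges meeting the support of $g^k$ gives

$$\sum_e\kappa_e\varepsilon_e|g_i^k-g_j^k|\le(2^k\varepsilon^2c_k)^{1/2}\le\sqrt2\,\varepsilon\,\omega_k^{-1/2},$$

which proves the second claim. Finally, put $b_k=2^{-k/2}/\omega_k$. Then

$$\langle g^k,g^l\rangle\le2^{\min\{k,l\}}c_kc_l\le4\cdot2^{-|k-l|/2}b_kb_l.$$

The third claim follows because $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. ∎

### A.3 A sufficient condition for exactness

**Proposition 11 (From summed bounds to exactness).** *Let $\tilde Q=\tilde L+M$ with $M$ symmetric. Suppose that $\varepsilon_e=\|E_e-I\|$ satisfies $\sum_{e\ni i}\kappa_e\varepsilon_e^2\le\varepsilon^2$ for all $i$. Let $X$ be a critical point with $r\le1/2$, and put $h=MX$. Assume that, for some $\theta\le1/50$,*

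$$M\succeq-\theta\lambda I,\qquad\varepsilon\ell\le\theta,\qquad B\|h\|\le\theta,\qquad\|X-J\|\le\theta\sqrt n.\tag{9}$$

*Then $r\le9\theta$, and $\tilde Q$ is exact with solution $XX^{\mathsf T}$.*

*Proof.* **A subharmonic inequality.** For $e=(i,j)$ put $\rho_e=\|X_i-E_{ij}X_j\|$. Define

$$\Gamma_i=\tfrac12\sum_j\kappa_{ij}(X_i-E_{ij}X_j)(X_i-E_{ij}X_j)^{\mathsf T},\qquad
\gamma_i=\operatorname{tr}\Gamma_i=\tfrac12\sum_{e\ni i}\kappa_e\rho_e^2.$$

The matrix $\Gamma_i\succeq0$ is the symmetric part of $(\tilde LX)_iX_i^{\mathsf T}$. Let $\Omega_i$ be the skew-symmetric part of $h_iX_i^{\mathsf T}$. Criticality gives

$$(\tilde LX)_i=(\Gamma_i-\Omega_i)X_i,\qquad\Lambda_i\preceq(\gamma_i+\|h_i\|)I.\tag{10}$$

By (7), $\operatorname{tr}(\Gamma_iX_i)\ge\frac78\gamma_i$. Also $|\operatorname{tr}(\Omega_iX_i)|=|\operatorname{tr}(\Omega_i(X_i-I))|\le r\|h_i\|$.

Set $u_i=\operatorname{tr}(I-X_i)=r_i^2/2$ and $f_{ij}=\operatorname{tr}((I-E_{ij})X_j)$. Taking the trace of the equation in (10) yields

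$$(Lu)_i+\tfrac78\gamma_i\le r\|h_i\|+\sum_j\kappa_{ij}f_{ij}.\tag{11}$$

Because $\operatorname{tr}E_{ij}=\operatorname{tr}E_{ji}$, we have $|f_{ij}-f_{ji}|\le2r\varepsilon_e$. Moreover,

$$f_{ij}+f_{ji}=\operatorname{tr}\big((I-E_{ij}^{\mathsf T})(X_i-E_{ij}X_j)\big)\le\varepsilon_e\rho_e\le\varepsilon_e^2+\rho_e^2/4.$$

For nonnegative $g\in\mathbb R^n$, these bounds imply

$$g_if_{ij}+g_jf_{ji}\le r\varepsilon_e|g_i-g_j|+(g_i+g_j)\big(\varepsilon_e^2/2+\rho_e^2/8\big).$$

Multiply (11) by $g_i$ and sum over $i$. The terms containing $\rho_e$ contribute $\frac14\langle g,\gamma\rangle$, which we move to the left. We obtain

$$\langle g,Lu\rangle+\tfrac12\langle g,\gamma\rangle\le r\sum_ig_i\|h_i\|+r\sum_e\kappa_e\varepsilon_e|g_i-g_j|+\frac{\varepsilon^2}2\sum_ig_i.\tag{12}$$

We now use (12) with two choices of $g$.

**The uniform error bound.** Let $m$ be a median of the $r_i$. By (9), $m^2\le2\theta^2$, so we may assume $r>m$. The set $D=\{j:r_j>m\}$ has at most $n/2$ elements and contains a vertex $i$ with $r_i=r$.

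Let $g$ vanish outside $D$ and satisfy $Lg=e_i$ on $D$. By the maximum principle $g\ge0$. Hence $Lg=e_i-\pi$ for a probability vector $\pi$ supported outside $D$. This gives

$$\langle g,Lu\rangle\ge\tfrac12(r^2-m^2),\qquad
\|g\|\le\sqrt2\,\|L^\dagger(e_i-\pi)\|\le2\sqrt2\,B.$$

In the second estimate we used $|D|\le n/2$ and the fact that $L^\dagger(e_i-\pi)$ is $g$ minus its mean. Substituting these estimates and Lemma 10 into (12) gives

$$r^2\le4\theta^2+6\sqrt2\,\theta r,$$

and therefore $r\le9\theta$.

**Positivity of the certificate.** Let $v$ be centered with $\|v\|_L=1$. Take $g_i=\|v_i\|^2$ and put $p=\langle g,\gamma\rangle^{1/2}$. By (2), $\varepsilon\|v\|\le\varepsilon/\sqrt\lambda\le\theta$.

Since $|g_i-g_j|\le\|v_i-v_j\|\sqrt{2(g_i+g_j)}$, Cauchy–Schwarz gives

$$\sum_e\kappa_e\rho_e|g_i-g_j|\le2p,\qquad\sum_e\kappa_e\varepsilon_e|g_i-g_j|\le\sqrt2\,\theta.$$

Next, $|u_i-u_j|\le r\|X_i-X_j\|\le r(\rho_e+\varepsilon_e)$, so $|\langle g,Lu\rangle|\le r(2p+\sqrt2\,\theta)$. Lemma 9 gives $\sum_ig_i\|h_i\|\le\theta$. Thus (12) implies

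$$p^2\le4rp+(4\sqrt2+2)r\theta+\theta^2\le36\theta p+70\theta^2,$$

and so $p\le38\theta$.

Finally, the triangle inequality in (3) gives $\|v\|_{\tilde L}\ge1-\varepsilon\|v\|\ge1-\theta$. By (9) and (10),

$$v^{\mathsf T}Cv\ge(1-\theta)^2-\theta-(38\theta)^2-\theta>\tfrac13.$$

Lemma 8 completes the proof. ∎

### A.4 Continuing from the noiseless case

**Lemma 12 (Continuation).** *Let $Q_\xi$, $0\le\xi\le1$, be a continuous path of symmetric matrices with $Q_0=Q$, and let $\theta\le1/50$. Suppose that, for each $\xi$, every aligned minimizer of Problem 1 with $r\le1/2$ satisfies the hypotheses of Proposition 11. Then $Q_1$ is exact and has an aligned minimizer with $r\le9\theta$.*

*Proof.* Consider the set of $\xi$ for which some aligned minimizer has $r\le1/2$. It contains $0$, and it is closed by compactness.

At a point of this set, Proposition 11 shows that the minimizers form a single orbit and that $r\le9\theta<1/2$. The aligned minimizer is then unique. By compactness, aligned minimizers at nearby parameters are close to it. The set is therefore open, and so it equals $[0,1]$. ∎

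### A.5 Finishing the proof

*Proof of Theorem 1.* Put $\Delta=\tilde Q-Q$, $\varphi=\sqrt{dn}\,\|\Delta\|_2$ and $k=\sqrt{\nu/\mu}$. Then $\eta=BK\varphi$ and $K^2=1+k^2$.

Let $X$ be an aligned minimizer with $r\le1/2$. We verify (9) with $\tilde L=L$, $\varepsilon=0$, $M=N+\Delta$ and $\theta=4\eta$. The same verification applies to every $Q+\xi\Delta$, so the theorem will follow from Lemma 12.

**Bounding the cost.** Let $\zeta=\|X\|_Q$. Comparing $X$ with $J$, as in [2], gives

$$\zeta^2\le-\langle X-J,\Delta(X+J)\rangle\le2\varphi\|X-J\|.\tag{13}$$

Choose $\Psi\in\mathcal A$ attaining the inner minimum of (4) for $W=S$. We have $\|A\|_L^2+\|A+S\|_N^2\le\zeta^2$ and $A+\Psi=(A+S)-(S-\Psi)$. Hence

$$\begin{aligned}
\sqrt\mu\,\|A\|&\le\|A+\Psi\|_Q+\sqrt\mu\,\|\Psi\|\\
&\le\zeta+\big(\|\Psi\|_L^2+\|S-\Psi\|_N^2\big)^{1/2}+\sqrt\mu\,\|\Psi\|\\
&\le\zeta+\sqrt{2\nu}\,\|S\|.
\end{aligned}$$

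Together with (8) and $1+\sqrt2\,k\le\sqrt3\,K$, this gives

$$\|X-J\|\le\zeta/\sqrt\mu+2KB\zeta^2.$$

Substitution into (13) yields $\zeta^2\le2\varphi\zeta/\sqrt\mu+4\eta\zeta^2$, and therefore

$$\zeta\le2.1\,\varphi/\sqrt\mu.\tag{14}$$

By (8), (2) and $\mu\ge\lambda$,

$$\|X-J\|\le2.8\,\varphi/\lambda\le2.8\,\eta\sqrt n.$$

Also $\|\Delta\|_2\le\eta\lambda$ by (2), so $M\succeq-\eta\lambda I$. It remains to bound $h=(N+\Delta)X$.

**Bounding $h$.** Let $W$ be any unit field, and let $\Psi$ now attain the inner minimum of (4) for this $W$. The field $V_i=X_i\Psi_i$ is tangent to $\mathrm{SO}(d)^n$ at $X$, so $\langle V,h\rangle=-\langle V,LX\rangle$. Skew-symmetry of the $\Psi_i$ gives

$$\langle V,LX\rangle=\sum_{e=(i,j)}\kappa_e\langle\Psi_i-\Psi_j,\ I-X_i^{\mathsf T}X_j\rangle,$$

and hence $|\langle V,LX\rangle|\le\|\Psi\|_L\|X\|_L$. Now write

$$\langle W,NX\rangle=\langle W-\Psi,NX\rangle-\langle V,LX\rangle-\langle V-\Psi,h\rangle-\langle\Psi,\Delta X\rangle.$$

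The first two terms sum to at most $\sqrt\nu\,\zeta$, by Cauchy–Schwarz. The last term is at most $k\varphi$, since $\|\Psi\|\le k$. For the third, Lemma 9 and (8) give

$$\|V-\Psi\|\le\|X-J\|_{(4)}\|\Psi\|_{(4)}\le\tfrac43B\sqrt\nu\,\zeta.$$

By (14), $\sqrt\nu\,\zeta\le2.1k\varphi$. Maximizing over $W$ and adding $\|\Delta X\|\le\varphi$, we obtain

$$\|h\|\le(1+3.1k)\varphi+2.8\,\eta\|h\|.$$

Since $1+3.1k\le3.3K$, it follows that $B\|h\|\le4\eta$. This establishes (9).

We used only that $L$ is a connected graph Laplacian, $N\succeq0$ and $NJ=0$. The proof therefore covers every splitting allowed in the statement. ∎

*Proof of Theorem 4.* Move each rotational measurement from $I$ to $E_e$ along a shortest geodesic, and each translational measurement linearly from $a_e$ to $\tilde a_e$. Along this path no edge error exceeds its final value.

For fixed $v$, the translational seminorm in (3) is the distance from an affine function of the path parameter to a fixed subspace. It is therefore convex in the parameter, and the translational matrix has spectral norm at most $\sigma$ along the whole path.

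Fix a point of the path, with matrices $\tilde L$ and $\tilde N$, and let $X$ be an aligned minimizer with $r\le1/2$. Comparison with the true poses gives

$$\|X\|_{\tilde L}^2+\|X\|_{\tilde N}^2\le n\varepsilon^2/2.$$

Take $M=\tilde N\succeq0$. Then $B\|h\|\le B\sqrt\sigma\,\|X\|_{\tilde N}\le\eta$. Also

$$\|X\|_L\le\|X\|_{\tilde L}+\varepsilon\sqrt{n/2}\le\varepsilon\sqrt{2n}.$$

By (8) and (2), $\|X-J\|\le2\varepsilon\ell\sqrt n$. Thus (9) holds with $\theta=2\eta$, and Lemma 12 applies. ∎

## B Constructing nonexact instances

### B.1 Criteria for failure

Call $\tilde Q$ *sign-symmetric* if it commutes with $I_n\otimes G$ for every diagonal sign matrix $G$. If such a $\tilde Q$ is exact, its unique solution has the same symmetry and so has diagonal blocks. After normalizing $X_1=I$, every $X_i$ is a diagonal sign matrix.

**Lemma 13 (Loss of exactness along a path).** *Let $Q_\xi$, $0\le\xi\le1$, be a continuous path with $Q_0=Q$, along which $J$ is critical with certificate $C_\xi$. Suppose that $C_1\not\succeq0$ and that one of the following holds:*

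1. *every $Q_\xi$ is sign-symmetric;*
2. *$\langle A,C_\xi A\rangle>0$ for all $\xi$ and all nonzero $A\in\mathcal A$.*

*Then some $Q_\xi$ is not exact.*

*Proof.* Suppose all are exact. Their solutions $Z_\xi$ vary continuously, by uniqueness and compactness. We have $Z_0=JJ^{\mathsf T}$, while $Z_1\ne JJ^{\mathsf T}$ by Lemma 8.

In case 1, $Z_\xi$ ranges over a finite set, which is a contradiction.

In case 2, let $X$ be aligned and close to $J$. By (7), $\|S\|=O(\|A\|^2)$. The cost of $X$ exceeds that of $J$ by

$$\langle A+S,C_\xi(A+S)\rangle\ge c\|A\|^2-O(\|A\|^3),$$

with $c>0$ independent of $\xi$. Thus a solution $Z_\xi$ sufficiently close to $JJ^{\mathsf T}$ equals it. The set $\{\xi:Z_\xi=JJ^{\mathsf T}\}$ is then open and closed, again a contradiction. ∎

**Lemma 14 (Indefinite certificates).** *If $J$ is critical for $Q+\Delta$ with certificate $C\not\succeq0$, then $\beta^*(Q)\le\|\Delta\|_2$.*

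*Proof.* The certificate for $Q+\xi\Delta$ is $(1-\xi)Q+\xi C$. Let $\xi_0<1$ be the first parameter at which it has a centered unit null vector $v$. Let $P$ project onto the centered vectors orthogonal to $v$.

For small $\delta,\delta'>0$, follow the segment from $Q$ to $Q'=Q+\xi_0\Delta+\delta P$, and then the segment to $Q'-\delta'vv^{\mathsf T}$. This path stays within distance $\|\Delta\|_2$ of $Q$. The point $J$ remains critical, and the final certificate is negative on $v$.

Before $Q'$, the certificate is positive definite on centered vectors. At $Q'$, its only centered null vectors are the multiples of $v$. A field in $\mathcal A$ whose columns are multiples of $v$ has skew-symmetric blocks of rank at most one, and so vanishes. Hence condition 2 of Lemma 13 holds on the first segment, and it holds on the second if $\delta'$ is small enough. ∎

### B.2 Proof of Theorem 2

Let $v$ be a unit eigenvector of $Q$ for $\lambda_Q$. Applying Lemma 14 to $\Delta=-(\lambda_Q+\delta)vv^{\mathsf T}$ and letting $\delta\downarrow0$ gives $\beta^*\le\lambda_Q$.

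For the second bound, choose $i$ with $\|L^\dagger e_i\|=B$, and let $m$ be a median of the entries of $L^\dagger e_i$. Lemma 10 applies to both vectors $\pm(L^\dagger e_i-m\mathbf 1)$. It gives

$$B^2\le\|L^\dagger e_i-m\mathbf 1\|^2\le48\sum_{k=1}^q2^{-k}\omega_k^{-2}.$$

Some $k$ therefore satisfies

$$2^{k/2}\omega_k\le\sqrt{48\log_2n}\,/B.\tag{15}$$

Let $x$ be a unit vector attaining $\omega_k$, with support $D$. Define

$$b=\frac{10(1+\alpha)\sqrt{\log_2n}}{B\sqrt n},\qquad
y_j=\begin{cases}\sqrt{b/|D|},&j\in D,\\ \sqrt{b/(n-|D|)},&j\notin D.\end{cases}$$

Put $w=y\otimes e_1$ and $\Delta=ww^{\mathsf T}$, so that $\|\Delta\|_2=2b$. The blocks of $\Delta J$ are symmetric, so $J$ is critical for $Q+\Delta$. For $v=x\otimes e_1$, its certificate satisfies

$$v^{\mathsf T}Cv=\|v\|_Q^2-\sum_{j<l}y_jy_l(x_j-x_l)^2\le(1+\alpha)\omega_k-b\sqrt{\frac{n-|D|}{|D|}}.$$

This is negative, by (15) and $(n-|D|)/|D|\ge n/2^{k+1}$. Lemma 14 now gives the second bound.

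Finally, suppose $N=0$. Keep the rotational weights and measure all rotations exactly. Place all poses at the origin. Put $\tau_e=n$ on the directed cycle $1\to2\to\dots\to n\to1$ and $\tau_e=0$ elsewhere, giving any new edge the weight $\kappa_e=0$. The noiseless matrix is still $Q$.

By (3), the measurements $\tilde a_{(j,j+1)}=\sqrt\xi\,w_j$ produce the matrix $Q+\xi ww^{\mathsf T}$. These matrices are sign-symmetric, so by Lemma 13 one of them, with $\xi\le1$, is not exact. ∎

### B.3 Proof of Proposition 3

Take the complete graph with $\kappa_e=\lambda/n$. Give the directed triangle $1\to2\to3\to1$ translational precision $\tau\ge16\lambda$, and all other edges translational precision zero. Let $\vartheta=4\sqrt{\lambda/\tau}\le1$, and let the sides of the triangle be

$$a_1=R(\vartheta)e_1,\qquad a_2=R(-\vartheta)e_1,\qquad a_3=-2\cos\vartheta\,e_1.$$

Then $\|v\|_N^2=\frac\tau3\big(\sum_{i=1}^3a_i^{\mathsf T}v_i\big)^2$. Hence $\lambda_Q=\lambda$ and

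$$\|Q\|_2=\lambda+\|N\|_2=\lambda+\tfrac\tau3(2+4\cos^2\vartheta)\le\tfrac{33}{16}\tau.$$

As $\tau$ varies, $\|Q\|_2/\lambda$ takes every value in $[18,\infty)$. Also $BK\le\sqrt{\|Q\|_2}/\lambda^{3/2}$, which is the second inequality of the proposition.

Let $O$ be the field with $O_1=R(\vartheta)$, $O_2=R(-\vartheta)$ and $O_i=I$ otherwise. Measure the translations exactly, and set $E_{ij}=O_iO_j^{\mathsf T}$. Then $\tilde L=\lambda(I-OO^{\mathsf T}/n)$, and

$$\|\tilde Q-Q\|_2\le\frac{2\lambda}{\sqrt n}\|O-J\|_2\le\frac{2\sqrt2\,\lambda\vartheta}{\sqrt n}<\frac{17\lambda^{3/2}}{\sqrt{n\|Q\|_2}}.$$

The feasible point $J$ has cost at most $\lambda\|J-O\|^2\le4\lambda\vartheta^2$.

Change variables by $v_i=O_iv_i'$. All rotational measurements become $I$, and the three translations become $e_1$, $e_1$ and $-2\cos\vartheta\,e_1$. The resulting instance is sign-symmetric. If it were exact, its optimal cost would be at least

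$$\tfrac\tau3\min(\pm1\pm1\pm2\cos\vartheta)^2=\tfrac\tau3(2-2\cos\vartheta)^2\ge\tfrac\tau3\big(\tfrac{11}{12}\big)^2\vartheta^4>4\lambda\vartheta^2.$$

This is a contradiction. ∎

In Sections B.2 and B.3, the zero translational precisions can be replaced by sufficiently small positive ones, with measured translation zero on those edges. Sign symmetry and the strict inequalities persist.

### B.4 Proof of Proposition 5

There are $6$-regular graphs on arbitrarily many vertices $m$ with algebraic connectivity bounded below and girth $\gtrsim\log m$ [16]. Replace each edge by a path of length $k$. The new graph has $n\asymp km$ vertices and girth $g\gtrsim k\log n$.

Let $x$ be a function on the new graph with mean zero on the original vertices. Expansion and Cauchy–Schwarz along the paths bound its squared norm on those vertices by $O(k)\|x\|_L^2$. Comparing each new vertex with an endpoint of its path then gives $\|x\|^2\lesssim k^2\|x\|_L^2$. Thus $\lambda\gtrsim k^{-2}$.

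Choose an edge $(w,z)$ on a cycle, with $w$ of degree two. Set $E_{wz}=R(\pi)$ and $E_e=I$ on all other edges. This instance is sign-symmetric. Every field of diagonal sign matrices costs at least $8$, because each of the first two coordinates violates an edge of the cycle. On the other hand, taking $X_w=R(\vartheta)$ and $X_i=I$ elsewhere costs exactly $8$ for every $\vartheta$. The instance is therefore not exact.

Now put

$$\vartheta_i=\frac\pi g\min\{\operatorname{dist}(w,i),\,g-1\},$$

where distance is measured without the edge $(w,z)$. Replace each $E_{ij}$ by $R(\vartheta_i)E_{ij}R(\vartheta_j)^{\mathsf T}$. This conjugation preserves nonexactness, and every error angle is now at most $\pi/g$. Since the degrees are bounded, both $\varepsilon$ and $\|\tilde Q-Q\|_2$ are $O(1/g)$. ∎

## C Computing the radius for grids and loops

### C.1 Proof of Proposition 6

Implied constants here depend only on $d$, $\kappa$ and $\tau$.

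**The lower bound.** The Laplacian has an orthonormal basis of cosine eigenvectors indexed by $k\in\{0,\dots,s-1\}^d$. Their entries have magnitude at most $2^{d/2}/\sqrt n$, and their eigenvalues are at least $4\kappa\|k\|^2/s^2$. Since $d\le3$,

$$nB^2\lesssim s^4\sum_{k\ne0}\|k\|^{-4}\lesssim s^4.$$

Taking $p=0$ in (3) gives $\nu\le\|N\|_2\le\tau$. By Theorem 1, it now suffices to prove $\mu\gtrsim1$.

We use Korn's inequality [17] in the following form. For every $H^1$ map $p$ from a cube to $\mathbb R^d$, there is a constant matrix $W$ such that

$$\int\|\nabla p-W\|^2\le C_d\int\|\operatorname{sym}\nabla p\|^2.$$

By scaling, $C_d$ does not depend on the side length.

Given $A\in\mathcal A$, choose vectors $p_i\in\mathbb R^d$ such that

$$\|A\|_Q^2=\sum_{e=(i,j)}\Big(\kappa\|A_i-A_j\|^2+\tau\|p_j-p_i-A_i^{\mathsf T}a_e\|^2\Big).\tag{16}$$

Extend $p$ multilinearly to $[0,s-1]^d$. Within a unit cell, each partial derivative of $p$ is a convex combination of differences along parallel edges of that cell. For any vertex $i$ of the cell, $\|\nabla p-A_i^{\mathsf T}\|^2$ is therefore at most a constant times the part of (16) on the cell's edges. The same holds for $\|\operatorname{sym}\nabla p\|^2$, because $A_i$ is skew-symmetric.

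Korn's inequality and the fact that $A$ is centered now give

$$\|A\|^2\le\sum_i\|A_i^{\mathsf T}-W\|^2\lesssim\|A\|_Q^2.$$

Hence $\mu\gtrsim1$.

**The upper bound.** We use a discrete Airy stress function. Fix a smooth $f$ compactly supported in $(0,1)^2$ with integral $1$. Set

$$\phi(x)=2\kappa f(x_1/s,x_2/s),\qquad D_b\phi(x)=\phi(x)-\phi(x-e_b),$$

and define

$$H(x)=\begin{pmatrix}D_2^2\phi&-D_1D_2\phi\\-D_1D_2\phi&D_1^2\phi\end{pmatrix},$$

padded with zeros if $d=3$. Then $\|H(x)\|\lesssim s^{-2}$ and $\sum_bD_b(He_b)=0$. For large $s$, $H$ vanishes near the faces on which $x_1$ or $x_2$ is extreme.

For $0\le\xi\le1$, take exact rotations and the translations

$$\tilde a_{(x,x+e_b)}=e_b-\xi H(x)e_b/\tau.$$

The matrix $\tilde N$ has the form $T^{\mathsf T}\Pi T$, where $(Tv)_e=\sqrt\tau\,\tilde a_e^{\mathsf T}v_i$ for $e=(i,j)$, and $\Pi$ is a fixed orthogonal projection. The resulting data matrices therefore satisfy $\|Q_\xi-Q\|_2\lesssim s^{-2}$.

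Since $\sum_bD_b(He_b)=0$, the true positions attain the minimum in (3) for the columns of $J$. Differentiating (3) gives

$$(Q_\xi J)_x=-\xi H(x)+\xi^2H(x)^2/\tau.$$

These blocks are symmetric, so $J$ is critical. Moreover $\|C_\xi-Q\|_2\lesssim s^{-2}$. As $\mu\gtrsim1$, condition 2 of Lemma 13 holds for large $s$.

Test $C_1$ on $v_x=x_1e_1+x_2e_2$, using $p_x=\binom{x_1}2+\binom{x_2}2$ in (3). Because $p_{x+e_b}-p_x=e_b^{\mathsf T}v_x$, the terms quadratic in $H$ cancel. Summation by parts then gives

$$v^{\mathsf T}C_1v\le2\kappa n+\sum_xv_x^{\mathsf T}H(x)v_x=2\kappa n-2\sum_x\phi(x)=-(2+o(1))\kappa n<0.$$

By Lemma 13, some $Q_\xi$ is not exact. ∎

### C.2 Proof of Proposition 7

Let $a_i=R(2\pi i/n)e_1$ be the side leaving pose $i$. The matrix $N$ has rank at most one, and it annihilates every field $W$ with $\sum_iW_i^{\mathsf T}a_i=0$. Put

$$M=\sum_i(I-a_ia_i^{\mathsf T})\succeq\tfrac n2I.$$

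For a unit field $W$, define

$$y=M^{-1}\sum_iW_i^{\mathsf T}a_i,\qquad\Psi_i=a_iy^{\mathsf T}-ya_i^{\mathsf T}.$$

Then $\Psi\in\mathcal A$, $N(W-\Psi)=0$ and $L\Psi=\lambda\Psi$. Also $\|\Psi\|^2=2y^{\mathsf T}My\le4$. It follows that $\nu\le4(\lambda+\mu)\le8\mu$, so $K\le3$.

The nonzero eigenvalues of $L$ are $4\kappa\sin^2(\pi k/n)$ for $1\le k<n$. By symmetry, $nB^2=\|L^\dagger\|^2\lesssim n^4/\kappa^2$. Theorem 1 gives the lower bound on $\beta^*$.

The $\lambda$-eigenspace of $L\otimes I_d$ has dimension $2d$, so it meets $\ker N$ nontrivially. Thus $\lambda_Q=\lambda\asymp\kappa/n^2$, and Theorem 2 gives the upper bound. ∎
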